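\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newenvironment{example}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Example}]}{\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Ran}{\operatorname{Range}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathds{1}}

\begin{document}
\title{The Stability Constant of Kech's Explicit Frames for PhaseLift}
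\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kech gave a frame of $5n-6$ vectors, depending on $2n-3$ real nodes, from which PhaseLift recovers every signal in $\Cx^n$, and left open how strongly the recovery amplifies noise. We show that for large $n$ the worst-case amplification is at least $e^{cn^2}$, whatever the nodes. For the nodes $k/(2n)$ it is $e^{\Theta(n^2)}$, although the best recovery map attains $e^{\Theta(n)}$. For Kech's explicit low-rank measurements, with fixed rank and fixed positive nodes, a lower bound $e^{cn^2}$ holds for every recovery map. Finally, for fixed rank, measurements whose operators are each supported on one antidiagonal cannot reach the optimal order of stability with $O(n)$ outcomes, but can with $O(n\log^3n)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Main Result}
A scheme for phase retrieval has to determine a signal $x\in\Cx^n$, up to a global phase, from intensities $|\langle v,x\rangle|^2$ that are known only approximately.

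PhaseLift \cite{CESV,CSV} regards the intensities as linear functions of $xx^*$ and minimizes the trace over the positive semidefinite matrices that fit the data. In \cite{CL} this was shown to be stable for $O(n)$ random vectors, and \cite{KKRT} contains corresponding results for low-rank matrices. A deterministic counterpart was found by Kech \cite{Kech}, building on the null spaces constructed in \cite{Chen,CMW}. For distinct nodes $\nu_1,\dots,\nu_{2n-3}\in\R\setminus\{0\}$ and $\varphi=\frac{\pi}{2n}$ put
\begin{align}\label{frame}
v_k:=\big(\nu_k^{\,j}e^{ij\varphi}\big)_{j=0}^{n-1}.
\end{align}
Kech's frame consists of the $v_k$, their complex conjugates and the standard basis $e_0,\dots,e_{n-1}$. From these $5n-6$ intensities PhaseLift recovers every signal.

It was also proved in \cite{Kech} that an error $\epsilon$ in the data causes an error of at most $C_M\epsilon$ in the reconstruction. The size of $C_M$ was left open and explored numerically with random signals. The same question arises for the five bases of \cite{CHKST}, where simulations with random states show moderate errors. To our knowledge the growth of $C_M$ has not been determined since. Explicit error bounds for other frames of low redundancy, with other algorithms, can be found in \cite{BH1,BH2}. In the negative direction, exponential instability on spaces of bandlimited functions was shown in \cite{CCD}. The closest result we know is that of \cite{AG}, where two Gaussians moving apart make the stability constant of Gabor phase retrieval grow exponentially in the square of the dimension.

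We determine the order of $\log C_M$ for Kech's frame. The frame vectors are normalized, and errors are measured in the Euclidean and the Frobenius norm.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item For every choice of the nodes there are a signal $x$, an $\epsilon>0$ and data with error at most $\epsilon$ for which every solution $Y$ of PhaseLift satisfies $\|Y-xx^*\|_2\ge e^{cn^2}\epsilon$.
\item For $\nu_k=k/(2n)$, PhaseLift never amplifies the error by more than $e^{Cn^2}$. For the same nodes, the smallest worst-case amplification among all recovery maps lies between $e^{cn}$ and $e^{Cn}$.
\end{enumerate}
\end{theorem}
The precise versions are Theorems \ref{lower} and \ref{equi}. Three consequences seem worth pointing out:
\begin{enumerate}
\item The stability theorem of \cite{Kech} cannot be improved to a polynomial, or even an exponential, guarantee. Optimizing the nodes, as suggested there, does not help. Nor does changing $\varphi$.
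\item Most of the loss is caused by the convex relaxation. PhaseLift is exact for every signal, and yet it is less stable than a rank-constrained fit by a factor $e^{\Theta(n^2)}$.
\item The constant $\kappa$ in the stability bound of \cite{Kech}, which depends only on the null space, satisfies $60^{-n^2}\le\kappa\le e^{-cn^2}$ for large $n$.
\end{enumerate}

The exponent $n^2$ has a simple origin. The uniqueness proofs in \cite{Chen,Kech} inspect the first nonzero antidiagonal of a matrix in the null space. A matrix indexed by $\Z\times\Z$ need not have a first antidiagonal, and we use theta series to construct doubly infinite counterexamples with Gaussian decay. Truncating them gives the lower bounds. For the upper bounds we replace the first antidiagonal by the one that is largest with respect to a weight of Gaussian growth.

Section \ref{explicit} also treats the explicit low-rank measurements of \cite{Kech}. For fixed rank and fixed positive nodes, no recovery map for them does better than $e^{cn^2}$. For instance, the measurement simulated in \cite{Kech} has $C_M>10^{170}$ at $n=75$, the largest dimension tested there. In Section \ref{general} we ask how much can be gained by other weights and more outcomes on each antidiagonal.

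\section{Preliminaries}
We follow the notation of \cite{Kech}. Thus $H(n)$ is the real space of Hermitian $n\times n$ matrices with the Frobenius norm $\|\cdot\|_2$, $\mathcal S^n$ is the positive semidefinite cone, and $\mathcal S^n_r$ is the set of its elements of rank at most $r$. Throughout, $r\ge1$ and $n\ge 2r+2$. Rows and columns are numbered from $0$, eigenvalues are written $\lambda_1\ge\dots\ge\lambda_n$, and the $k$-th antidiagonal consists of the positions $(j,l)$ with $j+l=k$.

An $m$-measurement is a map $M(X)=(\tr(G_1X),\dots,\tr(G_mX))$ with $G_i\in H(n)$. It is \emph{$r$-complete} if $X\in\mathcal S^n_r$, $Y\in\mathcal S^n$ and $M(X)=M(Y)$ imply $X=Y$. If $\|M\|$ and $\sigma_{\min}$ are the largest and the smallest nonzero singular value of $M$, then
\begin{align}\label{dist}
\sigma_{\min}\dist(Z,\Ker M)\le\|M(Z)\|_2\le\|M\|\dist(Z,\Ker M),
\end{align}
and both constants are best possible. If all $G_i$ have norm one, then $\|M\|\le\sqrt m$.

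Given data $b\in\Ran(M)$ with $\|M(X)-b\|_2\le\epsilon$ for some $X\in\mathcal S^n_r$, PhaseLift is the program
\begin{align}\label{sdp}
\text{minimize }\tr(Y)\quad\text{subject to }Y\ge0,\ \|M(Y)-b\|_2\le\epsilon.
\end{align}

\begin{definition}(Stability constants.)
Let $C_M$ be the supremum of $\|Y-X\|_2/\epsilon$ over all such $X$, $b$, $\epsilon>0$ and all minimizers $Y$ of \eqref{sdp}. Furthermore, let
\begin{align*}
L_M:=\sup_{X\ne X'\in\mathcal S^n_r}\frac{\|X-X'\|_2}{\|M(X-X')\|_2},\qquad
\kappa:=\inf_{Z\in\Ker M,\ \|Z\|_2=1}\big(-\lambda_{n-r}(Z)\big).
\end{align*}
\end{definition}
A \emph{recovery map} is any function $(b,\epsilon)\mapsto Y\in H(n)$. Its amplification is defined in the same way as $C_M$.

\begin{proposition}\label{basic}
Let $M$ be $r$-complete. Every recovery map has amplification at least $L_M$, and some recovery map has amplification at most $2L_M$. Moreover,
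\begin{align}\label{kech}
L_M\le C_M\le\frac{2}{\sigma_{\min}}\Big(1+\frac1\kappa\Big).
\end{align}
\end{proposition}
\begin{proof}
The data $b=M(X+X')/2$, $\epsilon=\|M(X-X')\|_2/2$ fit both $X$ and $X'$, and every output is at distance at least $\|X-X'\|_2/2$ from one of them. Conversely, any element of $\mathcal S^n_r$ that fits the data is within $2L_M\epsilon$ of $X$. The last inequality is established in the proof of Lemma V.5 of \cite{Kech}.
\end{proof}

\begin{definition}(Antidiagonal measurement.)
A measurement is antidiagonal if each $G_i$ is supported on a single antidiagonal.
\end{definition}

The null spaces in \cite{Kech} have the following form. Let $z_k$ be the vector of those entries of $Z$ on the $k$-th antidiagonal that lie strictly above the main diagonal. For $2r-1\le k\le2(n-r)-1$ let $W_k,W_k'$ be real matrices with $r$ columns and one row for each entry of $z_k$. We write $K(W,W')$ for the space of all $Z\in H(n)$ with zero diagonal such that
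\begin{align*}
W_k^t\re z_k=(W_k')^t\im z_k=0
\end{align*}
for these $k$, and $z_k=0$ for all other $k$. By Theorem V.3 of \cite{Kech}, a measurement with this null space is $r$-complete if no minor of any $W_k$ or $W_k'$ vanishes.

For $r=1$ we mostly need weights that depend only on $l-j$. Given real sequences $a=(a_d)_{d\ge1}$ and $a'=(a'_d)_{d\ge1}$, put
\begin{align*}
\rho_k(Z):=\sum_{j<l,\ j+l=k}\big(a_{l-j}\re Z_{jl}+i\,a'_{l-j}\im Z_{jl}\big),
\end{align*}
and let $K_n(a,a')$ be the space of $Z\in H(n)$ with zero diagonal and $\rho_k(Z)=0$ for all $k$. Each $\rho_k(Z)$ can be made zero by changing one entry with $l-j\in\{1,2\}$ and its mirror image. Hence every $Z$ with zero diagonal satisfies
\begin{align}\label{repair}
\dist(Z,K_n(a,a'))\le\frac{\sqrt2\,\sum_k|\rho_k(Z)|}{\min\{|a_1|,|a_2|,|a_1'|,|a_2'|\}}.
\end{align}

Finally, we describe the two explicit families of \cite{Kech}. The \emph{frame measurement} has as its operators the orthogonal projections onto the vectors $e_j$, $v_k$ and $\overline v_k$, and we always consider it with $r=1$. For $a_d=\cos d\varphi$ and $a_d'=\sin d\varphi$, the polynomials
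\begin{align}\label{fpm}
f_\pm(z):=\sum_{j,l}Z_{jl}e^{\pm i(l-j)\varphi}z^{j+l}
=\sum_jZ_{jj}z^{2j}+2\sum_k\big(\re\rho_k(Z)\mp\im\rho_k(Z)\big)z^k
\end{align}
satisfy $f_+(\nu_k)=v_k^*Zv_k$ and $f_-(\nu_k)=\overline v_k^{\,*}Z\overline v_k$. The null space is therefore $K_n(a,a')$.

The \emph{Vandermonde measurement} with nodes $0<\nu_1<\dots<\nu_r$ is the one of Theorem III.3 of \cite{Kech}.\footnote{Nodes of both signs are allowed there, but some restriction is needed. For $r=2$ and the nodes $\pm1$, a matrix whose only nonzero antidiagonal has $z_k=(1,0,-1)$ lies in the null space and has just two positive eigenvalues. Note also that using $\nu_p^{\,l}$ in place of $\nu_p^{\,j}$ in \eqref{vand} only inverts the nodes.} It records the real and imaginary parts of
\begin{align}\label{vand}
\sum_{j<l,\ j+l=k}\nu_p^{\,j}Z_{jl},\qquad 1\le p\le r,\quad 2r-1\le k\le2(n-r)-1,
\end{align}
together with the diagonal entries and the real and imaginary parts of the entries of the remaining $z_k$. Each operator is scaled to norm one. This is an $r$-complete antidiagonal measurement with $4r(n-r)+n-2r$ outcomes.

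\section{Stability of the Explicit Measurements}\label{explicit}
We begin with the lower bound for phase retrieval. All proofs are given in Section \ref{proofs}.

\begin{theorem}(Instability of PhaseLift.)\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $M$ be the frame measurement, with arbitrary nodes and an arbitrary angle $\varphi\in\R$ in \eqref{frame}. Then there are $x\in\Cx^n$, $\epsilon>0$ and $b\in\Ran(M)$ with $\|M(xx^*)-b\|_2\le\epsilon$ such that every minimizer $Y$ of \eqref{sdp} satisfies
\begin{align*}
\|Y-xx^*\|_2\ge e^{cn^2}\epsilon.
\end{align*}
\end{theorem}
\begin{remark}
As the bound concerns every minimizer, no rule for breaking ties avoids it. The proof gives the same bound for the program that minimizes $\|M(Y)-b\|_2$ over $Y\ge0$.
\end{remark}

Next we bound $\kappa$ from below. By \eqref{kech}, this makes the stability theorem of \cite{Kech} explicit for all the measurements constructed there.

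\begin{theorem}(Explicit bounds for $\kappa$.)\label{kappa}
Let $\Ker M=K(W,W')$.
\begin{enumerate}
\item Let $r=1$. If the entries of each $W_k$ and $W_k'$ are nonzero, and the moduli of consecutive entries differ by at most a factor $\Lambda\ge1$, then $\kappa\ge(20\Lambda)^{-n^2}$.
\item Let $r$ be arbitrary. If all $W_k$ and $W_k'$ have operator norm at most one, and all their $r\times r$ submatrices have least singular value at least $\eta>0$, then $\kappa\ge\big(\eta/(5\sqrt n)\big)^{n^2}$.
\end{enumerate}
\end{theorem}

For the frame this matches Theorem \ref{lower} up to the constant in the exponent, while the best recovery map does much better.

\begin{theorem}(The cost of the relaxation.)\label{equi}
Let $M$ be the frame measurement with $\varphi=\frac\pi{2n}$ and $\nu_k=\frac k{2n}$. There are absolute constants $c,C>0$ such that for all large $n$
\begin{align*}
60^{-n^2}\le\kappa\le e^{-cn^2},\qquad e^{cn^2}\le C_M\le e^{Cn^2},\qquad e^{cn}\le L_M\le e^{Cn}.
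\end{align*}
\end{theorem}
The bounds on $\kappa$ hold for all nodes, because the null space does not depend on them. Theorem \ref{main} follows from Theorems \ref{lower} and \ref{equi} and Proposition \ref{basic}.

For the Vandermonde measurements the instability is already present in the data.

\begin{theorem}(Instability of every recovery map.)\label{vander}
Fix $r\ge1$ and nodes $0<\nu_1<\dots<\nu_r$. There are $c,C>0$, depending on $r$ and the nodes, such that for all large $n$ the Vandermonde measurement satisfies
\begin{align*}
e^{cn^2}\le L_M\le C_M\le\begin{cases}e^{Cn^2}&\text{if }r=1,\\ e^{Cn^3}&\text{if }r\ge2.\end{cases}
\end{align*}
\end{theorem}
For $r\ge2$ we have not closed the gap between $n^2$ and $n^3$.

\begin{example}
The simulations in \cite{Kech} use $r=1$ and $\nu_1=1$. Here the bad signals have a closed form. Let $q=0.54368\ldots$ be the real root of $q^3+q^2+q=1$, let $N=\lfloor(n-1)/2\rfloor$, and label $2N+1$ consecutive coordinates by $j=-N,\dots,N$. The two signals
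\begin{align}\label{signals}
x^\pm_j:=i^{-j}\big(q^{(j+2)^2/2}\mp i\,q^{(j-2)^2/2}\big)
\end{align}
stay a fixed distance apart modulo phase, but their outcomes differ by at most $q^{n^2/8-O(n)}$. Since $\sigma_{\min}=1$, this and Theorem \ref{kappa} give
\begin{align*}
1.07^{\,n^2}\le L_M\le C_M\le2\big(1+20^{\,n^2}\big)
\end{align*}
for large $n$. At $n=75$ the same signals show that $L_M>10^{170}$.
\end{example}

\section{General Antidiagonal Measurements}\label{general}
We now allow arbitrary weights and any number of outcomes on each antidiagonal. To compare different measurements we use the scale-invariant quantities $\|M\|L_M$ and $\|M\|C_M$.

The matrices $E_{jl}:=(e_je_l^*+e_le_j^*)/\sqrt2$, $j<l$, are orthonormal, and each is a difference of two elements of $\mathcal S_1^n$. As $\sum_{j<l}\|M(E_{jl})\|_2^2\le m\|M\|^2$, every $r$-complete $m$-measurement satisfies $\|M\|L_M\ge n/(2\sqrt m)$. For fixed $r$, unstructured Gaussian measurements attain the order $n/\sqrt m$ with $m=O(n)$, by their restricted isometry property \cite{CP}. Antidiagonal measurements need more outcomes, but only slightly more.

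\begin{theorem}\label{antidiag}
\begin{enumerate}
\item For all $s,T>0$ there is an $n_0$ such that for $n\ge n_0$ every $r$-complete antidiagonal $m$-measurement with $m\le sn$ satisfies $\|M\|L_M\ge Tn/\sqrt m$.
\item There is an absolute constant $C$ such that, whenever $Cr^2\log^3n\le n$, some $r$-complete antidiagonal $m$-measurement satisfies $m\le Cr^2n\log^3n$ and $\|M\|C_M\le Cn/\sqrt m$.
\end{enumerate}
\end{theorem}
\begin{remark}
The measurement in the second part is random. The first part is far weaker than Theorem \ref{vander}, and we do not know whether some choice of weights gives polynomial stability with $O(n)$ outcomes. Our results also leave open the constant for the five bases of \cite{CHKST}.
\end{remark}

\section{Technical Appendix}\label{proofs}
Matrices in $H(2N+1)$ are indexed by $-N,\dots,N$ whenever this is convenient. The shift does not affect the spaces $K_{2N+1}(a,a')$. For an integer $D\ge1$ and $N=\lfloor(n-1)/(2D)\rfloor$, the \emph{dilation by $D$} of $Z\in H(2N+1)$ is the matrix in $H(n)$ that has $Z_{jl}$ at the position $(D(j+N),D(l+N))$ and zeros elsewhere. Dilation is an isometry that preserves the nonzero eigenvalues, and it maps $K_{2N+1}\big((a_{Dd})_d,(a'_{Dd})_d\big)$ into $K_n(a,a')$. We also use that $uv^*+vu^*$ is always a difference of two elements of $\mathcal S^n_1$.

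\subsection{Proof of Theorem \ref{lower}}
For a Toeplitz matrix under a Gaussian window, the conditions on all antidiagonals reduce to two equations.

\begin{lemma}\label{window}
Let $\gamma>0$ and $\Lambda\ge1$. Let $(t_d)_{d\in\Z}$ satisfy $t_0=0$ and $t_{-d}=\overline{t_d}$. Assume that $|a_d|,|a'_d|,|t_d|\le\Lambda^d$ for $d\ge1$, that $|a_d|,|a'_d|\ge1/\Lambda$ for $d=1,2$, and that
\begin{align}\label{two}
\sum_{d\ge1,\ d\equiv p\ (\mathrm{mod}\ 2)}e^{-\gamma d^2}\big(a_d\re t_d+i\,a'_d\im t_d\big)=0\qquad\text{for }p=0,1.
\end{align}
Then the matrix $Z_{jl}:=e^{-2\gamma(j^2+l^2)}t_{l-j}$, $|j|,|l|\le N$, satisfies
\begin{align*}
\dist(Z,K_{2N+1}(a,a'))\le e^{-2\gamma N^2+O(N)},
\end{align*}
with an implied constant that depends only on $\gamma$ and $\Lambda$.
\end{lemma}
\begin{proof}
Define $Z_{jl}$ by the same formula for all $j,l\in\Z$. With $k=j+l$ and $d=l-j$ we have $2(j^2+l^2)=k^2+d^2$ and $d\equiv k\pmod2$. For the infinite matrix, $\rho_k$ is thus $e^{-\gamma k^2}$ times one of the sums in \eqref{two}, so it vanishes. For the finite matrix it follows that $\sum_k|\rho_k(Z)|$ is bounded by the total modulus of the omitted terms, which is at most
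\begin{align*}
\sum_{\max(|j|,|l|)>N}\Lambda^{2|j|+2|l|}e^{-2\gamma(j^2+l^2)}\le e^{-2\gamma N^2+O(N)}.
\end{align*}
Now apply \eqref{repair}.
\end{proof}

The next lemma solves \eqref{two} for the weights of the frame at a small angle $\psi$. For $\psi=0$ we read $\sin(d\psi)/\psi$ as $d$.

\begin{lemma}\label{theta}
There are $\gamma,\alpha_0>0$ and $\psi_0\in(0,\frac12]$ such that for each $|\psi|\le\psi_0$ one can find $\sigma\in[\frac12,1]$ and $\alpha\in[\alpha_0,1]$ for which
\begin{align*}
t_d:=i^d\tau_d,\qquad\tau_d:=\alpha\,\delta_{d,0}+(1-\alpha)\frac{1+(-1)^d}{2}-\cosh\sigma d
\end{align*}
satisfies \eqref{two} with $a_d=\cos d\psi$ and $a'_d=\sin(d\psi)/\psi$.
\end{lemma}
\begin{proof}
Use the formulas for $a_d$ and $a_d'$ for all $d\in\Z$, and define the real functions
\begin{align*}
P_\psi(\sigma):=\sum_{d\in2\Z}i^da_de^{-\gamma d^2}\cosh\sigma d,\qquad
Q_\psi(\sigma):=\sum_{d\in2\Z+1}i^{d-1}a'_de^{-\gamma d^2}\cosh\sigma d.
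\end{align*}
All summands are even in $d$. Moreover $\tau_0=0$, and $t_d$ is real for even $d$ and imaginary for odd $d$. Hence \eqref{two} is equivalent to
\begin{align}\label{PQ}
\alpha+(1-\alpha)P_\psi(0)=P_\psi(\sigma),\qquad Q_\psi(\sigma)=0.
\end{align}

We first study $\psi=0$. Here $P_0=\re\Phi$ and $Q_0=\im\Phi'$, where by Poisson summation
\begin{align*}
\Phi(\sigma):=\sum_{d\in\Z}i^de^{-\gamma d^2+\sigma d}
=\sqrt{\frac\pi\gamma}\sum_{h\in\Z}\exp\frac{(\sigma+i\pi/2+2\pi ih)^2}{4\gamma}.
\end{align*}
As $\gamma\to0$, the term $h=0$ dominates both this series and its derivative. Put $R(\sigma):=\sqrt{\pi/\gamma}\,e^{(\sigma^2-\pi^2/4)/(4\gamma)}$ and $\theta:=\pi\sigma/(4\gamma)$. Uniformly in $\sigma\in[0,1]$ we obtain
\begin{align*}
P_0(\sigma)=R(\sigma)\big(\cos\theta+o(1)\big),\qquad
Q_0(\sigma)=\frac{R(\sigma)}{2\gamma}\Big(\sigma\sin\theta+\frac\pi2\cos\theta+o(1)\Big).
\end{align*}
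For small $\gamma$ there is a closed interval $J\subseteq[\frac12,1]$ on which $\theta$ runs once through $[-\frac\pi2+\frac1{10},0]$ modulo $2\pi$. At its left end $\sigma\sin\theta+\frac\pi2\cos\theta\le-\frac12\cos\frac1{10}+\frac\pi2\sin\frac1{10}<-0.3$, and at its right end this expression equals $\frac\pi2$. On $J$ we also have $\cos\theta\ge\sin\frac1{10}$ and $e^{1/(16\gamma)}R(0)\le R(\sigma)\le R(1)$, and $R(1)\to0$ because $1<\pi^2/4$. We can therefore fix $\gamma$ so small that $Q_0$ has opposite signs at the ends of $J$ and
\begin{align*}
P_0(0)<P_0(\sigma)<1\qquad\text{for all }\sigma\in J.
\end{align*}

By continuity and compactness, these strict inequalities persist for $|\psi|\le\psi_0$ if $\psi_0$ is small. Let $\sigma\in J$ be a zero of $Q_\psi$ and put $\alpha:=(P_\psi(\sigma)-P_\psi(0))/(1-P_\psi(0))$. This solves \eqref{PQ}. The quotient is continuous on $[-\psi_0,\psi_0]\times J$ with values in $(0,1)$, so it has a positive lower bound $\alpha_0$.
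\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first construct a positive matrix $Y_0$ whose outcomes are very close to those of a signal. We then choose data for which the minimizers of \eqref{sdp} are exactly the positive matrices with the same outcomes as $Y_0$, and show that all of them are comparatively far from the signal.

\textbf{Step 1.} By Dirichlet's approximation theorem there is an integer $1\le D\le\lceil2\pi/\psi_0\rceil$ with $D\varphi\equiv\psi\pmod{2\pi}$ and $|\psi|\le\psi_0$. Let $N=\lfloor(n-1)/(2D)\rfloor$, take $a,a',t$ from Lemma \ref{theta}, and let $Z$ be the matrix of Lemma \ref{window}, which applies with $\Lambda=4$. Dilation by $D$ maps $K_{2N+1}(a,a')$ into $\Ker M$. We identify matrices and vectors with their dilations and keep the labels $-N,\dots,N$. Then
\begin{align}\label{close}
\dist(Z,\Ker M)\le e^{-2\gamma N^2+O(N)}
\end{align}
with an absolute implied constant.

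Put $g_j:=i^{-j}e^{-2\gamma j^2}$ and define the signal by $x_j:=g_j\cosh\sigma j$. Since $Z_{jl}=g_j\overline{g_l}\,\tau_{l-j}$, the addition formula for $\cosh$ gives
\begin{align*}
(xx^*+Z)_{jl}=g_j\overline{g_l}\Big(\alpha\,\delta_{j,l}+(1-\alpha)\frac{1+(-1)^j(-1)^l}{2}+\sinh\sigma j\,\sinh\sigma l\Big).
\end{align*}
Each of the three terms is positive semidefinite, and the first is diagonal. With $p:=\lfloor N/2\rfloor$ and $\eta:=\alpha e^{-4\gamma p^2}\ge\alpha_0e^{-\gamma N^2}$ we conclude that
\begin{align*}
Y_0:=xx^*+Z-\eta\,e_pe_p^*\ge0.
\end{align*}
For large $n$ the right side of \eqref{close} is at most $\eta$. By \eqref{dist}, the vector $w:=M(xx^*-Y_0)$ then satisfies $\|w\|_2\le2\eta\sqrt{5n}$.

\textbf{Step 2.} Let $y$ be the vector of least norm with $M^*(y)=\id$. It lies in $\Ran(M)$, and $\|y\|_2\le\sqrt n$ because the $e_je_j^*$ are among the operators of $M$. As $Z$ has zero diagonal, $\langle w,y\rangle=\tr(xx^*-Y_0)=\eta$. Choose
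\begin{align*}
\epsilon:=10\,n^{3/2}\eta,\qquad b:=M(Y_0)+\epsilon\,y/\|y\|_2.
\end{align*}
These data fit $xx^*$, since
\begin{align*}
\|M(xx^*)-b\|_2^2=\|w\|_2^2-\frac{2\epsilon\eta}{\|y\|_2}+\epsilon^2\le20n\eta^2-20n\eta^2+\epsilon^2=\epsilon^2.
\end{align*}
Every feasible point $Y$ of \eqref{sdp} satisfies $\tr Y=\langle M(Y),y\rangle\ge\langle b,y\rangle-\epsilon\|y\|_2=\tr Y_0$, with equality exactly if $M(Y)=M(Y_0)$. As $Y_0$ is feasible, the minimizers are precisely the $Y\ge0$ with $M(Y)=M(Y_0)$.\footnote{For the least squares program take $b=M(Y_0)$. It has the same minimizers, and $\|w\|_2\le\epsilon$.}

\textbf{Step 3.} Such a $Y$ has the same diagonal as $Y_0$, so $Y_{00}=1$ and $Y_{pp}=|x_p|^2-\eta$. Positivity gives
\begin{align*}
|Y_{0p}|\le\sqrt{|x_p|^2-\eta}\le|x_p|-\frac{\eta}{2|x_p|},
\end{align*}
whereas $|(xx^*)_{0p}|=|x_p|\le e^{-2\gamma p^2+p}$. Hence
\begin{align*}
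\|Y-xx^*\|_2\ge\frac\eta{2|x_p|}\ge\frac{e^{2\gamma p^2-p}}{20\,n^{3/2}}\,\epsilon.
\end{align*}
As $D$ is bounded by an absolute constant, $p$ is at least a fixed multiple of $n$ for large $n$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{kappa}}
The following lemma is a quantitative form of the principal submatrix argument of \cite{CMW,Chen,Kech}.

\begin{lemma}\label{scaling}
Let $A\ge1$, let $Z\in H(n)$ have zero diagonal and $\|Z\|_2=1$, and put $\mu_k:=\max_{j+l=k}|Z_{jl}|$. Assume that each antidiagonal with $\mu_k>0$ contains distinct positions $(j_p,l_p)$, $p=0,\dots,r$, with $j_p<l_p$ and
\begin{align*}
|Z_{j_pl_p}|\ge A^{-|j_p-j_{p'}|}\mu_k\qquad\text{for all }p\ne p'.
\end{align*}
Then $\lambda_{n-r}(Z)\le-(5A)^{-n^2}$.
\end{lemma}
\begin{proof}
Let $B:=5A$, choose $k$ to maximize $\mu_kB^{(k-n+1)^2}$, and put $h:=k-n+1$. Some entry of $Z$ has modulus at least $1/n$, so
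\begin{align}\label{parabola}
\mu_k\ge\frac1nB^{-h^2},\qquad\mu_{k+d}\le B^{-2hd-d^2}\mu_k\quad\text{whenever }0\le k+d\le2n-2.
\end{align}
Take the positions $(j_p,l_p)$ on this antidiagonal, and let $I$ be the set of the $2r+2$ indices that occur in them. For $j\in\{j_p,l_p\}$ put $s_j:=|Z_{j_pl_p}|^{-1/2}B^{h(2j-k)}$, and consider $V:=(s_jZ_{jl}s_l)_{j,l\in I}$.

The entries $V_{j_pl_p}$ and $V_{l_pj_p}$ have modulus one. By themselves they form a matrix with the eigenvalues $1$ and $-1$, each of multiplicity $r+1$. The diagonal of $V$ vanishes. Each remaining entry has $j\in\{j_p,l_p\}$ and $l\in\{j_{p'},l_{p'}\}$ with $p\ne p'$. For $d:=j+l-k$ we then have
\begin{align*}
|d|\ge\big||j-k/2|-|l-k/2|\big|=|j_p-j_{p'}|\ge1,
\end{align*}
and \eqref{parabola} yields $|V_{jl}|\le A^{|d|}B^{-d^2}\le5^{-|d|}$. A given $d$ occurs at most once in each row. These entries therefore form a Hermitian matrix of operator norm at most $2\sum_{d\ge1}5^{-d}=\frac12$.

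Thus $u^*Vu\le-\frac12\|u\|_2^2$ on a subspace of dimension $r+1$. Applying the min-max principle to the vectors $(s_ju_j)_{j\in I}$ gives $\lambda_{n-r}(Z)\le-1/(2\max_js_j^2)$. Finally, $|2j-k|\le n-1-|h|$ for $j\in I$, and $|Z_{j_pl_p}|\ge A^{-n}\mu_k$. By \eqref{parabola},
\begin{align*}
2s_j^2\le2nA^nB^{h^2+2|h|(n-1-|h|)}\le2nA^nB^{(n-1)^2}\le B^{n^2}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{kappa}]
Let $Z\in K(W,W')$ have norm one and let $\mu_k>0$. The real or the imaginary part of a largest entry of $z_k$ has modulus at least $\mu_k/\sqrt2$. The two cases are treated alike, so assume it is the real part. Write $y:=\re z_k$ and let $j$ be the index of that entry.

In the first part, $W_k^ty=0$ gives $\mu_k/\sqrt2\le\sum_{j'\ne j}\Lambda^{|j'-j|}|y_{j'}|$. Since $2\sum_{d\ge1}4^{-d}<1/\sqrt2$, some $j'\ne j$ has $|y_{j'}|\ge(4\Lambda)^{-|j'-j|}\mu_k$. So Lemma \ref{scaling} applies with $A=4\Lambda$.

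In the second part, write $y=y'+y''$, where $y'$ consists of $r$ entries of largest modulus. The vector $y$ has at most $n/2$ entries, so
\begin{align*}
\eta\mu_k/\sqrt2\le\|W_k^ty'\|_2=\|W_k^ty''\|_2\le\sqrt{n/2}\,\|y''\|_\infty.
\end{align*}
Hence $r+1$ entries of $z_k$ have modulus at least $\eta\mu_k/\sqrt n$, and Lemma \ref{scaling} applies with $A=\sqrt n/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{equi}}
\begin{proof}
Put $\omega:=e^{i\varphi}$. We identify $u\in\Cx^n$ with the polynomial $u(z)=\sum_ju_jz^j$, and $\overline u(z)$ denotes the polynomial with the conjugate coefficients.

\textbf{Step 1.} We start with $\kappa$ and $C_M$. Let $Z\in H(n)$ and $\delta:=\|M(Z)\|_2$. The polynomials $f_\pm$ of \eqref{fpm} have the coefficient $Z_{n-1,n-1}$ at $z^{2n-2}$, and $|f_\pm(k/(2n))|\le n\delta$ for $k=0,\dots,2n-3$. The coefficients of the Lagrange polynomials for these points are bounded by $(4n)^{2n-3}/(k!\,(2n-3-k)!)\le e^{O(n)}$. Therefore
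\begin{align}\label{coeff}
\text{all coefficients of }f_\pm\text{ have modulus at most }e^{O(n)}\delta.
\end{align}
The diagonal of $Z$ has norm at most $\delta$, so \eqref{fpm} and \eqref{repair} give $\dist(Z,\Ker M)\le e^{O(n)}\delta$. In other words, $\sigma_{\min}\ge e^{-O(n)}$.

The weights are $\sin d\varphi$ and $\cos d\varphi=\sin((n-d)\varphi)$ with $1\le d\le n-1$. Along an antidiagonal $d$ changes in steps of two, and $1\le\sin((d+2)\varphi)/\sin d\varphi\le3$ for $1\le d\le n-3$. Theorem \ref{kappa} with $\Lambda=3$ gives $\kappa\ge60^{-n^2}$. By Theorem \ref{lower} and \eqref{kech} we have $e^{cn^2}\le C_M\le e^{O(n)}(1+1/\kappa)$, which yields the other bounds on $\kappa$ and $C_M$.

\textbf{Step 2.} The upper bound on $L_M$ is a quantitative version of the uniqueness arguments for moduli given on two lines or circles in \cite{Jaming,BH1}. Let $Z$ have rank at most two and norm one. Write $Z=\lambda uu^*+\mu vv^*$ with $u,v$ orthonormal and $|\lambda|\ge1/\sqrt2$.

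We first find a circle on which $\overline u$ and $v$ are not too small. If a polynomial $\beta\prod_p(z-\zeta_p)$ has a coefficient vector of norm one, then $|\beta|\prod_p(1+|\zeta_p|)\ge1$. On the circle $|z|=\varrho$ its modulus is thus at least
\begin{align*}
\prod_p\frac{\big|\varrho-|\zeta_p|\big|}{1+|\zeta_p|}.
\end{align*}
For $\varrho\in[\frac12,1]$ each factor is at most one, and the mean of its logarithm over this interval is bounded below by an absolute constant. Taking the product over the roots of both $\overline u$ and $v$, we find $\varrho\in[\frac12,1]$ with $|\overline u|,|v|\ge e^{-O(n)}$ on $|z|=\varrho$.

Let $|w|=\varrho$, $z_1:=\omega^{-2}w$ and $z_2:=\omega^2w$. From \eqref{fpm} we get
\begin{align*}
v(z_2)f_+(\omega^{-1}w)-v(z_1)f_-(\omega w)=\lambda\,\overline u(w)\big(u(z_1)v(z_2)-u(z_2)v(z_1)\big).
\end{align*}
By \eqref{coeff}, the function $g:=u/v$ therefore satisfies $|g(\omega^4z)-g(z)|\le e^{O(n)}\delta$ on the circle. Since $\omega^4=e^{2\pi i/n}$, the polynomial $u-g(\varrho)v$ has modulus at most $e^{O(n)}\delta$ at all $n$ points $\varrho e^{2\pi ip/n}$. By Fourier inversion and $\varrho\ge\frac12$, its coefficient vector has norm at most $e^{O(n)}\delta$. This norm is at least one because $u\perp v$. Hence $\delta\ge e^{-O(n)}$, that is, $L_M\le e^{O(n)}$.

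\textbf{Step 3.} For the lower bound on $L_M$ let $h:=\lfloor n/2\rfloor-1$, $u(z):=(1+z)^h$ and $v(z):=z^{h+1}(1-z)^h$. The matrix $Z:=uv^*+vu^*$ has zero diagonal and norm $\sqrt2\binom{2h}{h}$. The numbers $\rho_k(Z)$ are the real parts of the coefficients of $u(\omega^{-1}z)v(\omega z)$. On the unit circle this polynomial has modulus $|1-z^2-2iz\sin\varphi|^h\le3^h$. Now \eqref{repair} and \eqref{dist} give $L_M\ge(4/3)^hn^{-O(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{vander}}
\begin{proof}
\textbf{Step 1.} We begin with the upper bounds. An $r\times r$ minor $\det(\nu_p^{\,j_{p'}})$ with $j_1<\dots<j_r<n$ is the Vandermonde determinant of the nodes times a Schur polynomial. The latter is nonzero, has degree $O(n)$ and has nonnegative integer coefficients. As the nodes are positive and fixed, the minor is at least $e^{-O(n)}$, while all weights lie between $e^{-O(n)}$ and $e^{O(n)}$. After normalization, each $r\times r$ submatrix thus has least singular value at least $e^{-O(n)}$. Different antidiagonals are orthogonal, and so are their real and imaginary parts. Hence $\sigma_{\min}\ge e^{-O(n)}$. The upper bounds now follow from \eqref{kech} and Theorem \ref{kappa}, with $\Lambda=\max\{\nu_1,1/\nu_1\}$ for $r=1$ and with $\eta=e^{-O(n)}$ for $r\ge2$.

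\textbf{Step 2.} Next we prove the lower bound for $r=1$. The null space is $K_n(a,a)$ with $a_d=y^d$ and $y:=\nu_1^{-1/2}$. By dilation we may replace $y$ by any fixed power $y^D$. We use the sequences
\begin{align*}
t_d=i^{d+1}\sinh\sigma d\quad(\sigma>0)\qquad\text{and}\qquad t_d=i\sin(\pi d/2).
\end{align*}
For both, the matrix $Z$ of Lemma \ref{window} has rank at most two and trace zero, so it is a difference of two positive matrices of rank one. Also $\|Z\|_2\ge e^{-2\gamma}|t_1|>0$, independently of $N$. By Lemma \ref{window} and \eqref{dist}, it suffices to solve \eqref{two} for one of these sequences and some $\gamma>0$.

For the first sequence, define $\xi$ by $ye^\sigma=e^{2\gamma\xi}$. Up to a nonzero factor, the two sums in \eqref{two} are the real and the imaginary part of
\begin{align*}
F_y(\gamma,\xi):=\sum_{d\ge1}i^d\Big(e^{-\gamma(d-\xi)^2}-y^{2d}e^{-\gamma(d+\xi)^2}\Big).
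\end{align*}

\emph{The case $y=1$.} For $\xi=4$ the series telescopes. With $q:=e^{-4\gamma}$,
\begin{align*}
F_1(\gamma,4)=\sum_{d=-3}^{4}i^de^{-\gamma d^2}=1-2q+q^4=(q-1)(q^3+q^2+q-1),
\end{align*}
which has a zero with $0<q<1$.

\emph{The case $y<1$.} We may take $y$ as small as we like. Consider $F_0(\gamma,\xi)=\sum_{d\ge1}i^de^{-\gamma(d-\xi)^2}$ on a rectangle $[\gamma_0,\gamma_1]\times[3,4]$. On two of its sides the first terms cancel and leave alternating series:
\begin{align*}
\re F_0(\gamma,3)=-e^{-9\gamma}+e^{-25\gamma}-\dots<0,\qquad
\im F_0(\gamma,4)=e^{-25\gamma}-e^{-49\gamma}+\dots>0.
\end{align*}
Summing by parts twice shows that $F_0=\frac{i}{1-i}+O(\sqrt\gamma)$ as $\gamma\to0$, uniformly in $\xi\in[3,4]$. So $\re F_0<0$ on the side $\gamma=\gamma_0$ if $\gamma_0$ is small. For large $\gamma$ the terms $d=3,4$ give $\re F_0-\im F_0\ge e^{-\gamma/4}-O(e^{-\gamma})$. So $\re F_0>\im F_0$ on the side $\gamma=\gamma_1$ if $\gamma_1$ is large.

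Traverse the sides in the order $\xi=4$, $\gamma=\gamma_0$, $\xi=3$, $\gamma=\gamma_1$. A continuous argument of $F_0$ starts in $(0,\frac\pi4)$, stays successively in $(0,\pi)$, $(\frac\pi2,\frac{3\pi}2)$ and $(\frac{5\pi}4,\frac{9\pi}4)$, and ends in $(2\pi,\frac{9\pi}4)$. Hence $F_0$ winds once around zero. As $F_y\to F_0$ uniformly on the rectangle, so does $F_y$ for small $y$, and $F_y$ has a zero inside. The corresponding $\sigma$ is positive.

\emph{The case $y>1$.} We may take $y$ as large as we like, and we use the second sequence. The equation for even $d$ is trivial. With $e^{-8\gamma}=\beta/y^2$, the equation for odd $d$ reads
\begin{align*}
\sum_{h\ge0}(-\beta)^h(\beta/y^2)^{h(h-1)/2}=0.
\end{align*}
As $y\to\infty$, the left side tends to $1-\beta$ uniformly for $\beta\in[\frac12,2]$. For large $y$ it therefore has a zero in this interval, and the corresponding $\gamma$ is positive.

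\textbf{Step 3.} Finally, let $r\ge2$. Put $Q:=\nu_1/\nu_2\in(0,1)$ and $\vartheta(z):=\sum_{h\in\Z}(-1)^hQ^{h(h-1)/2}z^h$. Pairing $h$ with $1-h$ shows $\vartheta(1)=0$, and shifting $h$ shows $\vartheta(Qz)=-z^{-1}\vartheta(z)$. In particular $\vartheta(Q)=0$. Consider the nonzero Laurent series
\begin{align*}
U(z,w)=\sum_{j,l\in\Z}U_{jl}z^jw^l:=\vartheta(zw^{r-1})\prod_{p=2}^r\vartheta\Big(\frac{z}{\nu_pw}\Big).
\end{align*}
It has the following three properties.
\begin{enumerate}
\item $U(\nu_pw,w)=0$ for $p=1,\dots,r$, where the case $p=1$ uses $\vartheta(Q)=0$. Thus $\sum_{j+l=k}\nu_p^{\,j}U_{jl}=0$ for all $k$ and $p$.
\item $U(Qz,w)=\beta z^{-r}U(z,w)$ with $\beta:=(-1)^r\nu_2\cdots\nu_r$. Thus $\beta U_{j+r,l}=Q^jU_{jl}$, and the matrix $(U_{jl})$ has rank at most $r$.
\item $|U_{jl}|\le C_1e^{-c_1(j^2+l^2)}$ for some $c_1,C_1>0$. Indeed, the term of the expanded product that belongs to $h\in\Z^r$ has a coefficient $O(Q^{\|h\|_2^2/4})$, and its exponents satisfy $j^2+l^2\le r^2\|h\|_2^2$.
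\end{enumerate}
Let $N:=\lfloor(n-2)/4\rfloor$ and $U_N:=(U_{jl})_{|j|,|l|\le N}$, and let $Z\in H(n)$ be the matrix $\left(\begin{smallmatrix}0&U_N\\U_N^*&0\end{smallmatrix}\right)$ padded with zeros. By the second property, $Z$ is a difference of two elements of $\mathcal S_r^n$. For large $n$ its norm is bounded below by a positive constant. It has zero diagonal and is supported on the antidiagonals $2N+1,\dots,6N+1$, so for large $n$ only the outcomes \eqref{vand} can be nonzero. By the first and third property these are at most $e^{-c_1N^2+O(N)}$, and normalizing the operators costs a factor $e^{O(n)}$. Hence $L_M\ge e^{cn^2}$.
\end{proof}

It remains to verify the example in Section \ref{explicit}. Put $u_j:=i^{-j}q^{(j+2)^2/2}$ and $v_j:=i^{-j}q^{(j-2)^2/2}$. The signals \eqref{signals} satisfy
\begin{align*}
\tfrac12\big(x^+(x^+)^*-x^-(x^-)^*\big)=i(uv^*-vu^*)=:Z',
\end{align*}
and $Z'$ is $2q^4$ times the matrix $Z$ of the case $y=1$. Since $e^{-2\gamma}=q^{1/2}$, Lemma \ref{window} gives $\|M(Z')\|_2\le q^{n^2/8-O(n)}$, and $q^{-1/8}>1.07$.

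For $n=75$ we have $N=37$. Here $|Z'_{jl}|\le|u_j||v_l|$ for $j<l$, $\sum_{j\in\Z}|u_j|<4$ and $\sum_{|j|>37}|u_j|<2q^{648}$, and the last two bounds also hold for $v$. So the omitted entries above the diagonal have total modulus at most $16q^{648}$. This gives $\|M(Z')\|_2\le16\sqrt2\,q^{648}<10^{-170}$, whereas $\|Z'\|_2\ge\sqrt2\,|Z'_{-2,2}|=\sqrt2(1-q^{16})>1$.

\subsection{Proof of Theorem \ref{antidiag}}
We use two known results. The first is the multidimensional Szemer\'edi theorem \cite{FK}: if $F\subseteq\Z^2$ is finite, $\delta>0$ and $n$ is large enough, then every subset of $\{0,\dots,n-1\}^2$ with at least $\delta n^2$ elements contains a translate of $DF$ for some integer $D\ge1$.

The second follows from Theorem 3.1 of \cite{KMR} by integrating the tail and applying Dudley's bound. Let $g$ be a standard Gaussian vector and let $\mathcal A$ be a set of matrices of Frobenius norm at most $2$. Denote its covering numbers in the operator norm by $\mathcal N(\mathcal A,t)$. Then
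\begin{align}\label{chaos}
\mathbb E\sup_{A\in\mathcal A}\big|\|Ag\|_2^2-\|A\|_2^2\big|=O(\Gamma+\Gamma^2),\qquad
\Gamma:=\sup_{A\in\mathcal A}\|A\|+\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,t)}\,dt.
\end{align}
The idea of applying this bound to random block diagonal matrices comes from \cite{EYRW}.

\begin{proof}
Let $H_k\subseteq H(n)$ consist of the matrices supported on the $k$-th antidiagonal. These spaces are mutually orthogonal and have dimension at most $n$.

\textbf{Step 1.} For the first part we may assume that $s$ is an integer. The operators of $M$ span a space $\bigoplus_kV_k$ with $V_k\subseteq H_k$ and $\sum_k\dim V_k\le sn$. Let $\Pi$ be the orthogonal projection onto it. Then $\sum_{j<l}\|\Pi E_{jl}\|_2^2\le sn$.

There are at least $n^2/5$ pairs $(j,l)$ with $j<n/2\le l$. At most $n^2/20$ of them have $\dim V_{j+l}>20s$, and at most $n^2/20$ have $\|\Pi E_{jl}\|_2^2>20s/n$. Discard these, and embed each $V_k$ of dimension at most $20s$ isometrically in $\R^{20s}$. For each of the remaining pairs, of which there are at least $n^2/10$, the vector $w_{jl}:=\sqrt n\,\Pi E_{jl}$ lies in the ball of radius $\sqrt{20s}$.

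Fix an integer $h\ge1$ and partition this ball into finitely many cells of diameter at most $h^{-1/2}$. Their number depends only on $s$ and $h$. For large $n$, the Szemer\'edi theorem gives remaining pairs $(j+pD,l)$ and $(j+pD,l+D)$, $p=0,\dots,h$, whose vectors all lie in one cell. Put
\begin{align*}
Z:=\sum_{p=0}^h\big(E_{j+pD,l}-E_{j+pD,l+D}\big).
\end{align*}
This matrix has the form $uv^*+vu^*$, and $\|Z\|_2^2=2h+2$. It meets $h+2$ antidiagonals. The first and the last contribute at most $20s$ each to $n\|\Pi Z\|_2^2$. Each of the others contributes $\|w_{j+pD,l}-w_{j+(p-1)D,l+D}\|_2^2\le1/h$. By \eqref{dist},
\begin{align*}
\|M\|L_M\ge\frac{\|Z\|_2}{\|\Pi Z\|_2}\ge\sqrt{\frac{2hn}{40s+1}},
\end{align*}
which exceeds $T\sqrt n$ if $h$ was chosen large enough. Finally $m\ge n$, because $M$ is injective on the space of matrices $e_0v^t+ve_0^t$, $v\in\R^n$. This proves the first part.

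\textbf{Step 2.} For the second part let $s:=\lceil C'r^2\log^3n\rceil\le n$, where $C'$ is a large absolute constant. For each $k$ take $s$ independent standard Gaussian elements of $H_k$ and multiply them by $s^{-1/2}$. Let $M'$ be the resulting measurement. We can write $M'(Z)=A_Zg$, where $g$ collects all the Gaussian variables, $A_Z$ is linear in $Z$, and
\begin{align*}
\|A_Z\|_2=\|Z\|_2,\qquad\|A_Z\|=s^{-1/2}\max_k\Big(\sum_{j+l=k}|Z_{jl}|^2\Big)^{1/2}.
\end{align*}
Let $\mathcal Z:=\{uu^*\pm vv^*:\|u\|_2,\|v\|_2\le1\}$. For $u,u'$ in the unit ball, $\|A_{uu^*}-A_{u'u'^*}\|\le2s^{-1/2}\|u-u'\|_\infty$. By the dual Sudakov inequality \cite{LT} and by comparing volumes, the logarithm of the covering number of that ball in $\|\cdot\|_\infty$ at radius $t$ is $O(\min\{t^{-2}\log n,\ n\log(1+2/t)\})$. Splitting the integral at $t=n^{-1/2}$, we obtain $\Gamma=O(s^{-1/2}\log^{3/2}n)$ for $\mathcal A=\{A_Z:Z\in\mathcal Z\}$. By \eqref{chaos} and Markov's inequality, with probability at least $2/3$,
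\begin{align}\label{rip}
\big|\|M'(Z)\|_2^2-\|Z\|_2^2\big|\le\frac1{4r}\qquad\text{for all }Z\in\mathcal Z.
\end{align}
Moreover, $\sqrt s\,M'$ is block diagonal with $2n-1$ Gaussian blocks of size at most $n\times n$. So $\|M'\|=O(\sqrt{n/s})$ with probability at least $2/3$. Fix an $M'$ with both properties, and let $M$ consist of $M'$ and the $n$ diagonal entries. Then $m\le3ns$ and $\|M\|=O(n/\sqrt m)$.

\textbf{Step 3.} By polarization, \eqref{rip} bounds the associated bilinear form by $1/(8r)$ on pairs of rank one projections. The spectral decomposition then gives
\begin{align*}
\big|\|M'(Z)\|_2^2-\|Z\|_2^2\big|\le\frac{(\tr|Z|)^2}{8r}\qquad\text{for all }Z\in H(n).
\end{align*}
Let $X\in\mathcal S_r^n$ and $Y\ge0$ with $\tr Y\le\tr X$. Then $Z:=Y-X$ has at most $r$ negative eigenvalues and $\tr Z\le0$, so $\tr|Z|\le2\sqrt r\|Z\|_2$. Consequently $\|Y-X\|_2\le\sqrt2\,\|M(Y-X)\|_2$. The trace condition holds if $M(Y)=M(X)$, and it also holds if $Y$ minimizes \eqref{sdp} for data that fit $X$. Hence $M$ is $r$-complete and $C_M\le2\sqrt2$.
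\end{proof}

\end{document}
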